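# How Many Guesses Does a Botnet Need? The Min-Max Guesswork of $k$ Asynchronous Agents for Every Password Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous brute-force attack is known to have the same guessing exponent as a synchronized one. This leaves open how many guesses it needs, and how that number depends on the size of the botnet. We study $k$ agents who may share randomness in advance but cannot communicate. Their queries are interleaved in the worst order that is independent of the password and the guesses, and each agent's own queries arrive in order or are reordered to a bounded depth.

For every distribution on a finite set and every $\rho>0$, we show that the min-max $\rho$-th moment is $\Gamma(1+\rho)$ times the value of a convex program. This holds for large $k$, up to a factor $1\pm\varepsilon$, an additive constant and a constant factor in $k$, with constants that depend only on $\rho$ and $\varepsilon$. For in-order agents we solve the program in closed form when the suitably scaled log-rank of a tilted sample has a log-concave limit law. For non-uniform memoryless passwords of length $n$, this gives a transition: i.i.d. tilted guessing is optimal to first order if and only if $\ln k/\sqrt n\to\infty$. We also characterize the failure-probability curves that in-order agents can achieve, up to a small additive error and a constant factor in $k$.

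## I. Introduction

Servers protect passwords by limiting the attempts from any one address, and attackers respond by spreading their guesses over a botnet. The bots run at different speeds, fail without notice, and know little of one another's progress. To size a password against such an attack, one needs to know how much work this disorder adds.

The usual measure of work is guesswork [2], [3]. A password $X$ is drawn from a known distribution $P$ on $N$ strings, and candidates are submitted until one is right. A synchronized attack goes down the list from most to least likely and uses $G^*(X)$ queries.

Salamatian, Huleihel, Beirami, Cohen and Médard [1] modelled an asynchronous attack as a min-max problem: the agents fix their strategies, and their queries then arrive in the worst order. They showed that independent guesses from the tilted distribution, proportional to $P^{1/(1+\rho)}$, match the exponential growth rate of $\mathbb E[G^*(X)^\rho]$ for memoryless passwords.

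An exponent does not determine the cost. The upper and lower bounds of [1] can differ by a factor of order $(\ln N)^\rho$, and neither depends on the number $k$ of agents. Moreover, an i.i.d. guesser discards the one thing it knows, namely how many queries it has sent. If each agent's queries arrive in order, then among the first $J$ queries received, none has index above $J$, and at most $\varepsilon J$ have index below $\varepsilon J/k$. An agent's own counter therefore reveals the progress of the attack to within a factor of order $k$. We show how to use this information, and that no advance agreement among the agents does essentially better.

Our assumptions are the following.

1. There is one password, with a known and otherwise arbitrary distribution on a finite set.
2. The agents know $k$ and may agree on anything beforehand, including shared randomness. During the attack they have no messages and no clock.
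3. The ordering may depend on $P$ and on the strategy, but not on the password or the realized guesses.
4. Each agent's queries arrive in order, or are reordered to a known depth $\Delta$. The main model of [1] allows unrestricted reordering, and the in-order model is mentioned there as a variant.

**Related Work:** Optimal i.i.d. guessing was studied non-asymptotically by Boztaş [4]. Merhav and Cohen [5] attained the optimal exponent with a guessing distribution that depends on neither the source nor $\rho$, for finite-state sources. Kuzuoka [6] treated asynchronous guessing with distortion. The converses in [1] and [5] compare with a synchronized guesser, so they do not see the cost of asynchrony.

The closest non-asymptotic work concerns search without coordination. Fraigniaud, Korman and Rodeh [7] and Korman and Rodeh [8] consider $k$ independent searchers who move in lockstep. They show that the loss is at most a factor of about $4$, and [8] finds the optimal such strategy for each $P$. We borrow from them the idea of letting the $t$-th guess range over the first $O(kt)$ candidates.

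Feinerman, Korman, Lotker and Sereni [9] showed that searchers in the plane lose a logarithmic factor when their number is unknown. Their argument, that one agent's effort must be divided among many scales, is a precursor of the constraints below. Our converse also uses the principle behind finite de Finetti theorems [10]: a few agents chosen at random from many look conditionally independent.

**Main Contributions:**

- Theorem 1 determines the min-max guesswork for every $P$, up to a factor $1\pm\varepsilon$, an additive constant and a constant factor in $k$. The answer is the optimization of [1], with one change: the guessing probabilities must sum to at most one only within each window of ranks $[r,kr)$. The converse holds for arbitrarily correlated agents.
- Theorem 2 gives a closed form for in-order agents under a log-concavity hypothesis: fold the list on a logarithmic scale, identifying rank $r$ with rank $kr$, and then tilt. For non-uniform memoryless passwords it gives the exact leading constant when $\ln k$ is of order $\sqrt n$.
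- Theorem 3 treats success within a budget, for in-order agents and a general class of guessing problems. Up to a small additive error, a failure curve is achievable exactly when i.i.d. guessing achieves it on each range of budgets of ratio of order $k$.

We do not optimize constants, and we do not obtain an exact formula for a fixed small $k$.

Section II sets up the model. Section III treats moments, and Section IV treats budgets.

## II. Notation and Background

Logarithms are natural and $[z]_+=\max\{z,0\}$. We label passwords by rank, so that $\mathcal X=\{1,\dots,N\}$, $P(1)\ge\dots\ge P(N)>0$ and $G^*(X)=X$. For a function $q$ and a set $I$, write $q(I)=\sum_{x\in I}q(x)$. Fix $\rho>0$ and put
$$\alpha=\frac1{1+\rho},\qquad \Gamma_\rho=\Gamma(1+\rho),\qquad Z=\sum_xP(x)^\alpha,\qquad \tilde P(x)=\frac{P(x)^\alpha}{Z}.$$
Thus $Z^{1+\rho}=e^{\rho H_\alpha(P)}$, where $H_\alpha$ is the Rényi entropy. Arikan [3] proved that
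$$(1+\ln N)^{-\rho}Z^{1+\rho}\le \mathbb E[X^\rho]\le Z^{1+\rho}.$$

If guesses are i.i.d. with law $q$, and $G$ is the number of guesses, then $\mathbb E\binom{G+\rho-1}{\rho}=\sum_xP(x)q(x)^{-\rho}$. The minimum of this sum is $Z^{1+\rho}$, attained at $q=\tilde P$ [1, proof of Lemma 2]. Since $\binom{j+\rho-1}{\rho}\sim j^\rho/\Gamma_\rho$, i.i.d. tilted guessing has
$$\mathbb E[G^\rho]=(1+o(1))\,\Gamma_\rho Z^{1+\rho}\qquad\text{as }Z\to\infty. \tag{1}$$

**Strategies and Orderings:** A *strategy* is a random array $(\hat X^{(a)}_t:1\le a\le k,\ t\ge1)$ with any joint law, independent of $X$. An *ordering* $\pi$ is an infinite sequence of distinct pairs $(a_i,t_i)$. The $i$-th query received is $\hat X^{(a_i)}_{t_i}$, and $t_i$ is its *index*.

An ordering has *depth* $\Delta\in\mathbb N$ if the $j$-th query received from any agent has index at most $j+\Delta-1$. Let $\Pi_{k,\Delta}$ be the set of these orderings. Depth $1$ means that each agent's queries arrive in order.

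Let $G$ be the position of the first correct query, and let $G_x$ denote this position when $X=x$. An agent may fall silent forever. Requiring every query to arrive eventually would not change the suprema below, because any finite initial segment can be completed.

## III. Min-Max Guesswork of an Asynchronous Attack

We wish to evaluate
$$A_{k,\Delta}(P)=\inf_{\text{strategies}}\ \sup_{\pi\in\Pi_{k,\Delta}}\mathbb E[G^\rho],$$
and we write $A_k=A_{k,1}$. This quantity is at least $\mathbb E[X^\rho]$. It is nondecreasing in $k$, since an ordering can ignore extra agents.

For $W\ge2$, the *windows* are the sets $I=\{x\in\mathcal X:r_I\le x<R_I\}$ with
$$(r_I,R_I)=(r,Wr)\ \text{ for } r=1,\dots,N,\qquad\text{or}\qquad (r_I,R_I)=(0,W\Delta).$$
For real $v>0$, the set $\{v\le x<Wv\}$ is contained in a window. Define
$$\Phi(P;W,\Delta)=\min\Big\{\sum_xP(x)q(x)^{-\rho}:\ q>0,\ \ q(I)\le1\text{ for every window }I\Big\}. \tag{2}$$
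This is a convex program, and its value is nondecreasing in $W$. We omit $\Delta$ when it equals $1$.

**Theorem 1.** *For every $\rho>0$ and $\varepsilon\in(0,1)$ there is $C=C(\rho,\varepsilon)\ge2$ such that, for all $N$, $P$, $\Delta$ and all $k\ge2C$,*
$$(1-\varepsilon)\,\Gamma_\rho\,\Phi(P;k/C,\Delta)-C\ \le\ A_{k,\Delta}(P)\ \le\ (1+\varepsilon)\,\Gamma_\rho\,\Phi(P;Ck,\Delta)+C .$$
*The upper bound holds for every $k\ge1$, and is attained by independent agents who all follow the same rule.*

The function $q$ in (2) need not be a distribution. Its value $q(x)$ is the rate at which $x$ is guessed while the attack is working on ranks comparable to $x$. Passwords compete for probability only if they share a window. When $\Delta\ge N$, one window contains everything, $\Phi=Z^{1+\rho}$, and we recover the optimization of [1].

We begin with the converse. A single ordering has to delay passwords at all scales at once, and we build it from the Lagrange multipliers of (2).

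**Lemma 1 (Converse).** *For every $\varepsilon\in(0,1)$ there is $C=C(\rho,\varepsilon)$ such that, if $k\ge2C$, every strategy has an ordering in $\Pi_{k,\Delta}$ with $\mathbb E[G^\rho]\ge(1-\varepsilon)\Gamma_\rho\Phi(P;k/C,\Delta)-C$.*

Fix a strategy. Our orderings are made of *moves*.

- A move of type $t\ge1$ selects the first $t$ queries of a uniformly random agent.
- A move of type $0$ selects one uniformly random query among the first $\Delta$ queries of a uniformly random agent.

The *size* of a move of type $t$ is $|t|=\max\{t,1\}$. Put
$$Q_t(x)=\frac1{|t|}\Pr\{\text{a move of type $t$ selects a query equal to }x\},$$
where the probability includes the randomness of the strategy. Then $\sum_xQ_t(x)\le1$.

Given $\eta>0$, call a type $t\ge1$ *admissible at time* $u>0$ if $u/(\eta k)\le t\le\max\{1,\eta u\}$. Call type $0$ admissible if $u\le\eta k\Delta$. The next lemma says that admissible moves can be mixed freely, and that they make any strategy look like a Poisson stream of guesses.

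**Lemma 2.** *Let $\xi,\eta\in(0,1/4)$. For each $u>0$ let $w_u$ be a distribution on the types admissible at $u$, piecewise constant in $u$, and put $h_u=\sum_tw_u(t)Q_t$. There is a random ordering in $\Pi_{k,\Delta}$, independent of $X$ and of the guesses, such that for all $x$ and all $s\ge1/\eta$,*
$$\Pr\{G_x>(1-3\xi)s\}\ \ge\ \exp\Big(-\int_0^sh_u(x)\,du\Big)-\frac{2\eta}{\xi^2}.$$

*Proof.* Let moves of type $t$ occur as a Poisson process of rate $w_u(t)/|t|$, independently over $t$ and with independent selections. The total rate is at most $1$. Each move delivers, in increasing order of index, those selected queries that have not yet been delivered. The result has depth $\Delta$. It is almost surely infinite, because infinitely many moves occur and their sizes tend to infinity.

Given the array of guesses, the number of moves up to time $s$ that select a query equal to $x$ is Poisson. Its mean, averaged over the array, is $\int_0^sh_u(x)\,du$. By Jensen's inequality, no such move occurs with probability at least $\exp(-\int_0^sh_u(x)\,du)$.

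It remains to count the delivered queries. Consider only the moves in $(\xi s,s]$, and let $Y$ be their total size. All sizes are at most $\eta s$, so $\mathbb EY=(1-\xi)s$ and $\operatorname{Var}Y\le\eta s^2$. Hence $\Pr\{Y\le(1-2\xi)s\}\le\eta/\xi^2$.

Call one of these moves *spoiled* if another of them, of type at least $1$, uses the same agent. Call a move of type $0$ spoiled also if another move of type $0$ selects the same query. Unspoiled moves select disjoint sets of queries.

By admissibility, the expected number of moves of type at least $1$ on a given agent is at most $\int_{\xi s}^s(\eta/u)\,du=\eta\ln(1/\xi)$. The expected number of moves of type $0$ on a given query is at most $\eta$. The sum of these bounds is at most $\eta/\xi$. By the Mecke formula for Poisson processes, the total size $Y'$ of the spoiled moves therefore has $\mathbb EY'\le s\eta/\xi$. So $\Pr\{Y'\ge\xi s\}\le\eta/\xi^2$.

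Outside these two exceptional events, at least $Y-Y'>(1-3\xi)s$ queries are delivered by time $s$. If none of them equals $x$, then $G_x>(1-3\xi)s$. ∎

*Proof of Lemma 1.* We will choose $\xi$ small, then $M>1$ large, then $\eta$ small, all depending only on $\rho$ and $\varepsilon$. Put
$$\delta=\frac{2\eta}{\xi^2},\qquad W=\frac{\eta^2k}{2M^4},\qquad \Phi=\Phi(P;W,\Delta),$$
and assume $W\ge2$.

*Step 1: multipliers.* Let $q$ attain the minimum in (2), and put $\tau=1/q$. The constraints are linear, so the Karush–Kuhn–Tucker conditions give numbers $\lambda_I\ge0$, vanishing unless $q(I)=1$, such that
$$\rho P(x)\tau(x)^{1+\rho}=\Lambda(x):=\sum_{I\ni x}\lambda_I . \tag{3}$$
Multiplying by $q(x)$ and summing over $x$ gives
$$\sum_I\lambda_I=\rho\Phi. \tag{4}$$

*Step 2: the ordering.* Call a window $I$ *active* at time $u$ if $r_I/M^2\le u\le M^2R_I$. Assign to it the type
$$t_I=\max\{1,\lfloor\eta r_I/M^2\rfloor\}\ \text{ if }r_I\ge1,\qquad t_I=0\ \text{ if }r_I=0.$$
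This type is admissible whenever $I$ is active. Indeed, for $r_I\ge1$ we have $t_I\le\max\{1,\eta u\}$ and $t_I\ge\eta r_I/(2M^2)=M^2R_I/(\eta k)$. For $r_I=0$ we have $M^2W\Delta\le\eta k\Delta$.

Let $L(u)$ be the sum of $\lambda_I$ over the active windows. If $L(u)>0$, let $w_u$ be the law of $t_I$ when an active window $I$ is drawn with probability $\lambda_I/L(u)$. Otherwise use the type $\max\{1,\lfloor\eta u\rfloor\}$, which is admissible because $\eta^2k\ge2$. In both cases,
$$\sum_xh_u(x)\le1,\qquad L(u)h_u(x)\le\sum_I\lambda_IQ_{t_I}(x). \tag{5}$$
We use the random ordering that Lemma 2 provides.

*Step 3: one password.* Call $x$ *regular* if $\tau(x)\ge\max\{x/M,\,M/\eta\}$. Fix a regular $x$, and write $\tau=\tau(x)$ and $y(s)=\int_0^sh_u(x)\,du$. Lemma 2 applies to every $s\ge\tau/M$. By convexity, $e^{-y}\ge e^{-s/\tau}(1+s/\tau-y)$. Therefore
$$\frac{\mathbb E[G_x^\rho]}{(1-3\xi)^{\rho}}\ge\int_{\tau/M}^{M\tau}\rho s^{\rho-1}\big(e^{-y(s)}-\delta\big)ds\ge(c_M-\delta M^\rho)\tau^\rho-\int_0^{M\tau}\rho s^{\rho-1}e^{-s/\tau}y(s)\,ds,$$
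where
$$c_M=\int_{1/M}^M\rho z^{\rho-1}e^{-z}(1+z)\,dz\ \longrightarrow\ (1+\rho)\Gamma_\rho\qquad(M\to\infty).$$

Define
$$\nu_x(u)=\frac1{\rho\Gamma_\rho\tau}\int_{u/\tau}^\infty\rho z^{\rho-1}e^{-z}\,dz .$$
This is a probability density on $(0,\infty)$, bounded by $1/(\rho\tau)$. Exchanging the order of integration in the term containing $y(s)$, and using (3), we obtain
$$\frac{P(x)\,\mathbb E[G_x^\rho]}{(1-3\xi)^{\rho}}\ge(c_M-\delta M^\rho)P(x)\tau(x)^\rho-\Gamma_\rho\Lambda(x)\int_0^{M\tau(x)}\nu_x(u)h_u(x)\,du. \tag{6}$$

*Step 4: summation.* Call a pair $(I,x)$ *good* if $x\in I$, $x$ is regular and $\tau(x)\le MR_I$. Put
$$\theta(x)=\frac1{\Lambda(x)}\sum_{I:\,(I,x)\text{ good}}\lambda_I\ \in[0,1].$$
Multiply (6) by $\theta(x)$ and sum over $x$. The left side is nonnegative, so
$$\frac{\mathbb E[G^\rho]}{(1-3\xi)^{\rho}}\ge(c_M-\delta M^\rho)\,T_1-\Gamma_\rho T_2, \tag{7}$$
where
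$$T_1=\sum_x\theta(x)P(x)\tau(x)^\rho,\qquad T_2=\sum_{(I,x)\text{ good}}\lambda_I\int_0^{M\tau(x)}\nu_x(u)h_u(x)\,du .$$

We first bound $T_1$. Lemma 4 in the Appendix gives $\mathbb E[X^\rho]\le K_\rho\Phi$ for a constant $K_\rho$. So the irregular passwords contribute at most $K_\rho M^{-\rho}\Phi+(M/\eta)^\rho$ to $\Phi=\sum_xP(x)\tau(x)^\rho$. For regular $x$, (3) gives
$$(1-\theta(x))P(x)\tau(x)^\rho=\frac1\rho\sum_{I\ni x:\ \tau(x)>MR_I}\lambda_Iq(x).$$
A window has fewer than $R_I$ elements, so its elements with $\tau(x)>MR_I$ have $q$-mass at most $1/M$. With (4), this yields
$$T_1\ge\big(1-K_\rho M^{-\rho}-M^{-1}\big)\Phi-(M/\eta)^\rho. \tag{8}$$

Next consider $T_2$. For a good pair and $u\le M\tau(x)$ we have $u\le M^2R_I$. So either $I$ is active at $u$, or $u<r_I/M^2$. By (5) and (4), the active times contribute at most
$$\sum_x\int_0^\infty\nu_x(u)L(u)h_u(x)\,du\le\sum_I\lambda_I\sum_xQ_{t_I}(x)\le\rho\Phi .$$
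For the remaining times, $r_I\ge1$ and $\tau(x)\ge r_I/M$, so $\nu_x\le M/(\rho r_I)$. Since $\sum_xh_u(x)\le1$, these times contribute at most
$$\sum_I\lambda_I\cdot\frac{r_I}{M^2}\cdot\frac{M}{\rho r_I}\le\frac\Phi M .$$
Thus $T_2\le(\rho+1/M)\Phi$.

Insert this bound and (8) into (7). As $M\to\infty$ and $\delta M^\rho\to0$, the coefficient of $\Phi$ tends to $(1+\rho)\Gamma_\rho-\rho\Gamma_\rho=\Gamma_\rho$. Choosing $\xi$, $M$ and $\eta$ in that order gives $\mathbb E[G^\rho]\ge(1-\varepsilon)\Gamma_\rho\Phi-C$. Enlarge $C$ so that $C\ge2M^4/\eta^2$, which makes $W\ge k/C$. Finally, a bound that holds for a random ordering holds, after increasing $C$ by one, for some fixed ordering. ∎

We now look for a matching strategy. The natural attempt is to draw the $t$-th guess from $q$ restricted to the ranks between $t$ and $kt$. It fails, because a password missed during its window would never be tried again. We therefore let the probability of each password decay gradually.

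**Lemma 3 (Achievability).** *For every $\varepsilon\in(0,1)$ there is $C=C(\rho,\varepsilon)$ such that, for all $k$, $\Delta$ and $P$, there are distributions $\hat P_1,\hat P_2,\dots$ with the following property. If all guesses are independent and each agent draws its $t$-th guess from $\hat P_t$, then every ordering in $\Pi_{k,\Delta}$ has $\mathbb E[G^\rho]\le(1+\varepsilon)\Gamma_\rho\Phi(P;Ck,\Delta)+C$.*

*Proof.* Take $\xi\in(0,1/4)$, and put $b=(1+\rho)/\xi$, $\gamma=b/\xi$ and $W=2\gamma^2k$. Let $q$ attain $\Phi=\Phi(P;W,\Delta)$. Define
$$\tau(x)=\max\Big\{\frac1{(1-\xi)q(x)},\ \frac xb\Big\}>1,\qquad \hat P_t(x)=\frac{\mathbf 1\{x\le\gamma kt\}}{\tau(x)+[t-\Delta]_+/b}. \tag{9}$$

We check that $\hat P_t$ has mass at most $1$. If $t\le2\Delta$, its support lies in the window $[0,W\Delta)$, and $\hat P_t\le q$. Now let $t>2\Delta$. The passwords $x\le(t-\Delta)/\gamma$ have total mass at most $b/\gamma=\xi$. The other passwords in the support satisfy $r\le x<Wr$, where $r=\lfloor(t-\Delta)/\gamma\rfloor+1>t/(2\gamma)$. They have total mass at most $1-\xi$. Any leftover probability is assigned arbitrarily, which can only help.

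Fix an ordering and a password $x$, and write $\tau=\tau(x)$. Call a query *early* if its index is below $x/(\gamma k)$. The number $D$ of early queries is at most $x/\gamma\le\xi\tau$.

The $i$-th query received has $t_i\le i+\Delta-1$. Unless it is early, it equals $x$ with probability at least
$$p_i=\frac1{\tau+(i-1)/b}\le\frac1\tau .$$
Since $(1-1/\tau)^D\ge1-\xi$,
$$\Pr\{G_x>j\}\le\frac1{1-\xi}\prod_{i=1}^j(1-p_i)=\frac1{1-\xi}\prod_{i=1}^j\frac{b(\tau-1)+i-1}{b\tau+i-1}=\frac{\mathbb E(1-B)^j}{1-\xi},$$
where $B$ has the Beta$(b,\,b(\tau-1))$ distribution.

Let $E$ be an independent standard exponential variable. Then $\mathbb E(1-B)^j\le\Pr\{\lceil E/B\rceil>j\}$. Also, $(1+z)^\rho\le(1+\xi)z^\rho+C_1$ for all $z\ge0$, with $C_1=C_1(\rho,\xi)$. Hence
$$\mathbb E[G_x^\rho]\le\frac{(1+\xi)\Gamma_\rho\,\mathbb E[B^{-\rho}]+C_1}{1-\xi}.$$
The digamma function satisfies $\ln(z-1)<\Gamma'(z)/\Gamma(z)<\ln z$ for $z>1$. Therefore
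$$\mathbb E[B^{-\rho}]=\frac{\Gamma(b-\rho)}{\Gamma(b)}\cdot\frac{\Gamma(b\tau)}{\Gamma(b\tau-\rho)}\le\Big(\frac{b\tau}{b-\rho-1}\Big)^\rho=\Big(\frac\tau{1-\xi}\Big)^\rho .$$
By (9) and Lemma 4,
$$\sum_xP(x)\tau(x)^\rho\le\big((1-\xi)^{-\rho}+K_\rho b^{-\rho}\big)\Phi .$$
Averaging over $x$ and taking $\xi$ small proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemmas 1 and 3 with a common constant $C$. This is allowed because $\Phi$ is nondecreasing in $W$. ∎

For the rest of the paper, $\Delta=1$. We record two properties of (2):
$$\Phi(P;W^m)\le m^\rho\,\Phi(P;W)\quad(m\in\mathbb N),\qquad \Phi(P;W)\le(1+\ln W)^\rho\,\mathbb E[X^\rho]. \tag{10}$$
The first holds because $m$ windows of ratio $W$ cover one of ratio $W^m$. The second follows from the choice $q(x)=1/(x(1+\ln W))$.

**Corollary 1.** *For all $P$ and all $k\ge2$, $A_k(P)$ is within factors depending only on $\rho$ of*
$$\Sigma_k(P)=\sum_{j\ge0}\Big(\sum_{k^j\le x<k^{j+1}}P(x)^\alpha\Big)^{1+\rho}.$$

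*Proof.* Hölder's inequality on each block $[k^j,k^{j+1})$ gives $\Phi(P;k)\ge\Sigma_k(P)$. A window meets at most two blocks, so it is feasible to take $q$ on each block to be half of $\tilde P$ conditioned on that block. Hence $\Phi(P;k)\le2^\rho\Sigma_k(P)$.

Apply Theorem 1 with $\varepsilon=1/2$, and use the first bound in (10) to replace $Ck$ by $k$, and also $k/C$ by $k$ when $k\ge C^2$. The additive constants are absorbed because $A_k\ge1$ and $\Phi\ge1$. For $k<C^2$, the lower bound follows from $A_k\ge\mathbb E[X^\rho]$ and the second bound in (10). ∎

The next theorem gives the exact leading term. Its proof is in the Appendix.

**Theorem 2.** *Let $k_n\to\infty$, let $P_n$ be password distributions, and let $\tilde X_n$ be a rank drawn from $\tilde P_n$. Suppose that, for some constants $c_n$, the variables $(\ln\tilde X_n-c_n)/\ln k_n$ converge in law to a log-concave density $\varphi$. Then*
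$$\frac{A_{k_n}(P_n)}{\Gamma_\rho\,e^{\rho H_\alpha(P_n)}}\ \longrightarrow\ \Bigg(\int_0^1\Big(\sum_{j\in\mathbb Z}\varphi(u+j)^{1+\rho}\Big)^{\frac1{1+\rho}}du\Bigg)^{1+\rho}.$$

By (1), this limit is the fraction of the cost of i.i.d. tilted guessing that optimal agents must pay. We apply it to the sources studied in [1].

**Corollary 2 (Memoryless passwords).** *Let $P_n=P^{\otimes n}$, where $P$ is not uniform on its support, and let $\sigma^2$ be the variance of $\ln\tilde P(X)$ under $\tilde P$. If $\ln k_n/(\sigma\sqrt n)\to\kappa\in(0,\infty)$, then*
$$A_{k_n}(P_n)=(1+o(1))\,\Gamma_\rho\,\Psi_\rho(\kappa)\,e^{n\rho H_\alpha(P)},\qquad \Psi_\rho(\kappa)=\Bigg(\int_0^\kappa\Big(\sum_{j\in\mathbb Z}\phi(z+j\kappa)^{1+\rho}\Big)^{\frac1{1+\rho}}dz\Bigg)^{1+\rho},$$
*where $\phi$ is the standard normal density. For an arbitrary sequence $k_n$, the ratio of the cost of i.i.d. tilted guessing to $A_{k_n}(P_n)$ tends to $1$ if and only if $\ln k_n/\sqrt n\to\infty$.*

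*Proof.* We use a standard comparison between rank and probability (see, e.g., [11]). Since $\tilde P_n$ is nonincreasing, $\tilde X_n\tilde P_n(\tilde X_n)\le1$. If $N_n$ is the support size, then
$$\Pr\{\tilde X_n\tilde P_n(\tilde X_n)\le e^{-z}\}\le\sum_x\frac{e^{-z}}{x}\le e^{-z}(1+\ln N_n).$$
Thus $\ln\tilde X_n+\ln\tilde P_n(\tilde X_n)$ is $O(\ln n)$ in probability. As $\tilde P_n=\tilde P^{\otimes n}$, the central limit theorem gives the hypothesis of Theorem 2 with $\varphi(u)=\kappa\phi(\kappa u)$. A change of variable gives the formula.

We have $\Psi_\rho(\kappa)<1$, because a sequence with two nonzero terms has $\ell^{1+\rho}$ norm smaller than its $\ell^1$ norm. Also $\Psi_\rho(\kappa)\ge(\int_{-\kappa/2}^{\kappa/2}\phi)^{1+\rho}$, which tends to $1$ as $\kappa\to\infty$. The last assertion now follows from (1) and the monotonicity of $A_k$ in $k$. ∎

**Remark 1.** Jensen's inequality gives $\Psi_\rho(\kappa)\le\kappa^\rho\int\phi^{1+\rho}$, which tends to $0$ with $\kappa$. So if $\ln k=o(\sqrt n)$, optimal agents beat i.i.d. guessing by an unbounded factor. Since the synchronized cost is at most $A_k$ for every $k$, it also follows that when $\ln k$ is at least of order $\sqrt n$, every strategy loses an unbounded factor against a synchronized attack. The guessing exponent shows neither effect.

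**Remark 2 (Zipf's law).** Let $P(x)\propto x^{-s}$ on $\{1,\dots,N\}$, and let $N,k\to\infty$.

If $0\le s<1+\rho$, one window carries $\tilde P$-mass $1-o(1)$, so Hölder's inequality gives $\Phi=(1+o(1))Z^{1+\rho}$. Then i.i.d. tilted guessing is optimal to first order. Comparing sums with integrals gives
$$\frac{A_k(P)}{\mathbb E[X^\rho]}\to\frac{\Gamma_\rho\,(1+\rho)^{1+\rho}}{(1+\rho-s)^\rho}.$$
For $\rho=1$ this is $4/(2-s)$. By comparison, for $0<s<1$, many independent agents in lockstep lose a factor of about $2+s$ [8].

If $s=1+\rho$ and $\ln N/\ln k\to u\in(0,\infty)$, Theorem 2 applies with $\varphi$ uniform on $[0,u]$. It gives
$$\frac{A_k(P)}{\mathbb E[X^\rho]}\sim\Gamma_\rho\,(\ln k)^\rho\,\frac{g(u)^{1+\rho}}{u},$$
where $g$ is the piecewise linear interpolation of $j\mapsto j^\alpha$ at the nonnegative integers. At integer $u$ the last factor is $1$, and by Theorem 1 and (10) no distribution is asymptotically worse.

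## IV. Guessing Within a Budget

We now ask which success probabilities one strategy can guarantee for all budgets at once. The answer holds in a more general setting. Let $\mathcal Y$ be a finite set of queries, and let $S_x\subseteq\mathcal Y$ be the set of queries that succeed when $X=x$. This covers ordinary guessing, guessing with distortion [6], and attacks that must break any one of several accounts [12].

Call $f:\mathbb N\to[0,\infty)$ *achievable* if some strategy for $k$ agents has $\Pr\{G>J\}\le f(J)$ for every $J$ and every $\pi\in\Pi_{k,1}$. For a distribution $Q$ on $\mathcal Y$, the failure probability of $J$ i.i.d. queries is
$$F(Q,J)=\sum_xP(x)\big(1-Q(S_x)\big)^J .$$
Call $f$ *$W$-locally i.i.d.* if for every integer $r\ge1$ there is a distribution $Q_r$ with $F(Q_r,J)\le f(J)$ for all $r\le J<Wr$.

**Theorem 3.** *Let $k\ge1$ and $\varepsilon\in(0,1/2]$.*

*(a) If $f$ is $(k/\varepsilon)$-locally i.i.d., then $f+\varepsilon$ is achievable.*

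*(b) If $f$ is achievable, then $f+3\varepsilon$ is $(\varepsilon^2k/2)$-locally i.i.d.*

The source paper observes that the best i.i.d. distribution depends on the budget, so that asynchronous guessers lose universality [1, Sec. IV]. Theorem 3 locates this loss. Budgets that differ by a factor much larger than $k$ can be served without conflict. Budgets that differ by a factor much smaller than $k$ conflict just as they do for a single i.i.d. guesser.

*Proof.* (a) Let each agent draw its $t$-th query independently from $Q_t$. Fix an ordering and a budget $J$. The first $J$ queries have indices at most $J$, and at most $\varepsilon J$ of them have index at most $\varepsilon J/k$.

The remaining $J'\ge(1-\varepsilon)J$ queries have indices with $t_i\le J<(k/\varepsilon)t_i$, so $F(Q_{t_i},J)\le f(J)$. Letting $i$ range over these queries, the inequality of arithmetic and geometric means gives
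$$\Pr\{G>J\}\le\sum_xP(x)\prod_i\big(1-Q_{t_i}(S_x)\big)\le\frac1{J'}\sum_iF(Q_{t_i},J').$$
For $z,\beta\in[0,1]$ we have $z^\beta\le z+1-\beta$. Taking $\beta=J'/J$ shows that $F(Q,J')\le F(Q,J)+\varepsilon$, which proves (a).

(b) Fix $r$ and put $t=\max\{1,\lfloor\varepsilon r\rfloor\}\ge\varepsilon r/2$. Let $Q_r$ be the law of a uniformly chosen query among the first $t$ queries of a uniformly chosen agent. Use the ordering in which the agents, taken in uniformly random order, each deliver $t$ queries.

Let $r\le J<\varepsilon^2kr/2$ and $m=\lceil J/t\rceil$, so that $m-1<\varepsilon k$. Condition on the array of guesses and on $X=x$. Let $z$ be the fraction of these $kt$ queries that lie in $S_x$. At most $ktz$ agents succeed, and each of the first $m$ agents is drawn from more than $(1-\varepsilon)k$ remaining ones. The conditional probability of $G>J$ is therefore at least
$$p=\Big[1-\frac{tz}{1-\varepsilon}\Big]_+^m .$$

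We claim that $p\ge(1-z)^J-3\varepsilon$. If $t=1$, then $m=J$, and convexity gives
$$p\ge(1-z)^J-\frac{\varepsilon}{1-\varepsilon}\,Jz(1-z)^{J-1}\ge(1-z)^J-2\varepsilon .$$
If $t\ge2$, then $m\ge1/\varepsilon$ and $mt\le(1+\varepsilon)J$. We use the elementary bounds $[1-y/m]_+^m\ge e^{-y}-1/m$ and $e^{-cy}\ge e^{-y}-(c-1)/e$, valid for $y\ge0$ and $c\ge1$. With $c=(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$, they give
$$p\ge e^{-cJz}-\varepsilon\ge e^{-Jz}-3\varepsilon\ge(1-z)^J-3\varepsilon .$$

The mean of $z$ over the array is $Q_r(S_x)$. Jensen's inequality and averaging over $x$ now give $f(J)\ge F(Q_r,J)-3\varepsilon$. ∎

**Corollary 3.** *For every $J$ and $k$, the min-max failure probability of $k$ in-order agents with budget $J$ lies between $\min_QF(Q,J)-5/\sqrt k$ and $\min_QF(Q,J)$.*

*Proof.* The upper bound is i.i.d. guessing. For $k>8$, apply Theorem 3(b) with $r=J$ and let $\varepsilon$ decrease to $\sqrt{2/k}$. For $k\le8$, the lower bound is negative. ∎

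## V. Conclusion

Up to the errors stated above, $k$ asynchronous agents behave like an i.i.d. guesser who knows the progress of the attack to within a factor of order $k$. This determines their guesswork for every distribution and shows when tilted i.i.d. guessing is the right strategy. For non-uniform memoryless passwords and in-order agents, it is right exactly when $\ln k$ grows faster than $\sqrt n$.

Two questions are left open here. One is the exact min-max value for a fixed small number of agents. The other is a formula for the moments in the general setting of Section IV, where a query can succeed on many passwords and the cost no longer separates by rank.

## Appendix: An Additional Lemma and the Proof of Theorem 2

**Lemma 4.** *For $W\ge2$ and all $\Delta$, we have $\mathbb E[X^\rho]\le K_\rho\Phi(P;W,\Delta)$, where $K_\rho=1+2^{1+2\rho}$.*

*Proof.* Let $q$ be feasible and let $B_j=\{x\in\mathcal X:2^j\le x<2^{j+1}\}$. Suppose $B_{j+1}$ is nonempty. Then $B_j$ has $2^j$ elements and $q(B_j)\le1$, so $\sum_{x\in B_j}q(x)^{-\rho}\ge2^{j(1+\rho)}$ by convexity. As $P$ is nonincreasing,
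$$\sum_{x\in B_{j+1}}P(x)x^\rho\le P(2^{j+1})\,2^{j+1}2^{(j+2)\rho}\le2^{1+2\rho}\sum_{x\in B_j}P(x)q(x)^{-\rho}.$$
Sum over $j$, and add $P(1)\le1\le\Phi$ for the block $B_0$. ∎

*Proof of Theorem 2.* Define
$$S(u)=\sum_{j\in\mathbb Z}\varphi(u+j)^{1+\rho},\qquad b_0=\int_0^1S(u)^\alpha\,du .$$
A log-concave density is bounded, has exponentially decaying tails, and has at most two discontinuities. So $S$ is bounded, $1$-periodic, and continuous outside a countable set.

The limit law has no atoms, so $\max_x\tilde P_n(x)\to0$. Since $1=Z_n^{1+\rho}\sum_x\tilde P_n(x)^{1+\rho}$, it follows that $Z_n\to\infty$. The additive constants in Theorem 1 are therefore negligible. It suffices to show that, whenever $\ln W_n/\ln k_n\to1$,
$$\Phi_n:=\frac{\Phi(P_n;W_n)}{Z_n^{1+\rho}}=\min_q\sum_x\tilde P_n(x)^{1+\rho}q(x)^{-\rho}\ \longrightarrow\ b_0^{1+\rho}.$$
Put $u_n(x)=(\ln x-c_n)/\ln W_n$ and $U_n=u_n(\tilde X_n)$. Then $U_n$ converges in law to $\varphi$. The constraints say that $q\{x:v\le u_n(x)<v+1\}\le1$ for every real $v$.

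*Upper bound.* For $H>0$, put $h=\min\{S^\alpha/(b_0\varphi),\,H\}$, with $h=H$ where $\varphi=0$. Since $S^\alpha\ge\varphi$, the function $h$ is bounded above and away from zero. It is also continuous almost everywhere. Let
$$\beta_n=\sup_v\ \mathbb E\big[h(U_n)\,\mathbf 1\{v\le U_n<v+1\}\big].$$
The law of $U_n$ weighted by $h$ converges weakly to the atomless measure $h\varphi\,du$, so the corresponding distribution functions converge uniformly. That measure gives mass at most $1$ to every unit interval, because $h\varphi\le S^\alpha/b_0$. Hence $\limsup\beta_n\le1$.

The function $q(x)=\tilde P_n(x)h(u_n(x))/\beta_n$ is feasible, and its cost is $\beta_n^\rho\,\mathbb E[h(U_n)^{-\rho}]$. Therefore
$$\limsup_n\Phi_n\le\int\varphi h^{-\rho}\le b_0^\rho\int_{\{\varphi>0\}}\varphi^{1+\rho}S^{-\rho\alpha}+H^{-\rho}=b_0^{1+\rho}+H^{-\rho}.$$
The last step folds the integral onto $[0,1]$ and uses $1-\rho\alpha=\alpha$. Now let $H\to\infty$.

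*Lower bound.* Put $\psi=\varphi^{1+\rho}$, which is log-concave. On the set $\{S>0\}$ define
$$D(v)=\frac1{S(v)}\sum_{j\ge0}\psi(v-j).$$
For $v<v'$, $j\ge0$ and $i\ge1$, log-concavity gives
$$\psi(v-j)\,\psi(v'+i)\le\psi(v'-j)\,\psi(v+i),$$
because the two arguments on the right lie between those on the left and have the same sum. Summing over $i$ and $j$ gives $D(v)(1-D(v'))\le D(v')(1-D(v))$, that is, $D(v)\le D(v')$. Also, $D(v+j)$ tends to $0$ as $j\to-\infty$ and to $1$ as $j\to+\infty$.

There is thus a random variable $V$ whose distribution function agrees with $D$ at all but countably many points of $\{S>0\}$. Put $\Lambda(u)=\Pr\{V\le u<V+1\}$. This function is bounded and continuous outside a countable set. For almost every $u$ with $\varphi(u)>0$,
$$\Lambda(u)=D(u)-D(u-1)=\frac{\psi(u)}{S(u)}.$$

Every feasible $q$ satisfies $\sum_x\Lambda(u_n(x))q(x)\le1$, since this sum is an average of constraints. As $\rho\alpha=1-\alpha$, Hölder's inequality gives
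$$\mathbb E\big[\Lambda(U_n)^{1-\alpha}\big]\le\Big(\sum_x\tilde P_n(x)^{1+\rho}q(x)^{-\rho}\Big)^\alpha\Big(\sum_x\Lambda(u_n(x))q(x)\Big)^{1-\alpha}.$$
Consequently
$$\liminf_n\Phi_n^\alpha\ge\int\varphi\,\Lambda^{1-\alpha}=\int_{\{\varphi>0\}}\psi\,S^{\alpha-1}=b_0,$$
which matches the upper bound. ∎
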